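# On the Trade-off Between Thresholding and Balancing for Linear Classification under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Two standard remedies for class imbalance are to move the threshold of a score trained with an ordinary loss, and to balance the loss during training. With a sufficiently rich model, both are consistent for the arithmetic mean of the true positive and true negative rates (AM). In practice, however, they are often run with linear scores. In this paper, we ask whether a single loss can then make both remedies work well. Suppose that each class has a log-concave density and that the best halfspace has AM equal to $1-\mathrm{opt}$. Say that a method has exponent $\theta$ if its worst-case AM is $1-\mathrm{opt}^{\theta+o(1)}$. We show that for every convex margin or monotone loss, the exponents of the two remedies sum to at most one, and the exponent of thresholding is at most one half, even if the threshold is chosen optimally. Both bounds are sharp. For margin losses with a log-concave derivative we determine both exponents, and they sum to exactly one.

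## 1. Introduction

When one class is rare, classifiers are commonly evaluated by the AM measure, which gives equal weight to the error rates on the two classes. Menon et al. (2013) studied two ways to optimize it. *Thresholding* minimizes an ordinary surrogate risk and then moves the decision threshold. *Balancing* weights each class inversely to its frequency during training. They showed that both are AM-consistent for suitable losses and kernels. Their experiments used linear scores, for which the hypotheses of those theorems generally fail, and there balancing ranked first overall.

It is known that the two methods can differ under misspecification (Bach et al., 2006; Dmochowski et al., 2010). Owen (2007) showed that, in the limit of infinite imbalance, logistic regression sees the rare class only through its mean. Glasserman & Li (2021) found the limiting coefficients for a broad family of losses, and showed that they depend on the tail growth of the loss. Closest to our question, Finocchiaro et al. (2025) exhibit a linear problem on which cost-sensitive training strictly beats a tuned threshold, and Ma et al. (2026) give conditions under which rebalancing improves the best-threshold AM. These results leave open how large the gap can be, and whether a better loss would close it. Thresholding has the attraction that its training objective does not involve the class prior, so one would like a loss that works well in both methods.

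In this paper, we show that there is no such convex loss. We compare each method with the best halfspace, assuming only that both classes are log-concave. Let $\theta_{\rm thr}$ and $\theta_{\rm bal}$ be the best powers of the optimal error that the two methods can guarantee. Our main result is that
$$\theta_{\rm thr}+\theta_{\rm bal}\le 1\qquad\text{and}\qquad \theta_{\rm thr}\le \tfrac12 .$$
Thus thresholding always loses a square root, and a loss that is optimal for balancing has no polynomial guarantee at all for thresholding. Every point of the boundary segment is attained (Table 1). The bounds allow an arbitrary threshold, so they cover monotone recalibration. They also cover logit adjustment (Menon et al., 2021), whose offset is absorbed by the intercept.

*Table 1. Exponents of margin losses $\phi(yf)$. Larger is better.*

| Loss | $\phi(t)$ | $\theta_{\rm bal}$ | $\theta_{\rm thr}$ |
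|---|---|---|---|
| Logistic | $\ln(1+e^{-t})$ | $1$ | $0$ |
| Hinge | $(1-t)_+$ | $1$ | $0$ |
| Squared hinge | $(1-t)_+^2$ | $1$ | $0$ |
| Exponential | $e^{-t}$ | $1/2$ | $1/2$ |
| Intermediate, $0<\gamma<\frac12$ | $\int_{-\infty}^{-t}\min\{e^{\gamma s},e^{(1-\gamma)s}\}\,ds$ | $1-\gamma$ | $\gamma$ |
| Square | $(1-t)^2$ | $0$ | $0$ |

Some distributional assumption is needed, since convex surrogates can otherwise fail completely (Ben-David et al., 2012). A square root also appears for logistic regression with adversarial labels (Frei et al., 2021; Ji et al., 2022). That lower bound concerns one loss and uses corrupted labels, whereas ours holds for all the losses above with log-concave classes.

Our results build on the first-order condition that the two classes have equal means when weighted by the slope of the loss, which also underlies the work of Owen and of Glasserman and Li. The key tool we introduce is an unfolding lemma. It turns any one-dimensional solution of this condition into a planar problem with a good halfspace that risk minimization misses.

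Section 2 gives definitions and Section 3 the unfolding lemma. Section 4 constructs hard distributions for thresholding, Section 5 proves the trade-off, and Section 6 shows that it is sharp.

## 2. Preliminaries and Background

### 2.1. Problem Setup and Notation

Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with $p=\mathbf P(y=1)\in(0,1)$. Let $P_\pm$ be the law of $x$ given $y=\pm1$, with expectation $\mathbf E_\pm$. A classifier $h$ has $\mathrm{FNR}=P_+(h=-1)$, $\mathrm{FPR}=P_-(h=1)$, and
$$\mathrm{er}[h]=1-\mathrm{AM}[h]=\tfrac12(\mathrm{FNR}+\mathrm{FPR}).$$
We take $\mathrm{sign}(0)=-1$ and define
$$\mathrm{opt}=\inf_{f\text{ affine}}\mathrm{er}[\mathrm{sign}(f)].$$
We call $D$ *class-wise log-concave* if $P_+$ and $P_-$ have log-concave densities. No isotropy, common covariance, or margin is assumed.

### 2.2. Loss Functions

A loss is a pair $\ell_+,\ell_-:\mathbb R\to[0,\infty)$, giving the penalties for a score on a positive and on a negative example. We assume the following throughout.

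**Assumption L.** *The functions $\ell_\pm$ are convex and differentiable at $0$, with $\ell_+'(0)<0<\ell_-'(0)$. The loss is either a margin loss, $\ell_\pm(t)=\phi(\pm t)$, or monotone, with $\ell_+$ nonincreasing and $\ell_-$ nondecreasing.*

This includes every convex classification-calibrated margin loss (Bartlett et al., 2006), as well as asymmetric losses designed for rare positives.

**Slopes.** Let $u$ be the right derivative of $\ell_-$, and let $v$ be minus the left derivative of $\ell_+$. Then $u$ is nondecreasing and right-continuous, while $v$ is nonincreasing and left-continuous. Both are upper semicontinuous, so the maxima over compact intervals used below exist. For a margin loss, $v(t)=u(-t)$.

If $\ell_-$ has no minimizer, then $u>0$ everywhere and $u(t)\to0$ as $t\to-\infty$. In that case Assumption L also gives $v\ge0$ everywhere.

### 2.3. Approximation Exponents

For $\pi\in(0,1)$, let
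$$R_\pi(f)=\pi\,\mathbf E_+\ell_+(f(x))+(1-\pi)\,\mathbf E_-\ell_-(f(x)).$$
Minimizers are always taken over affine $f$. In the large-sample limit with vanishing regularization, thresholding minimizes $R_p$ and balancing minimizes $R_{1/2}$.

**Balancing.** The exponent $\theta_{\rm bal}$ is the supremum of those $\theta\in(0,1]$ for which there is a constant $C$ such that
$$\mathrm{er}[\mathrm{sign}(f)]\le C\,\mathrm{opt}^\theta$$
for every class-wise log-concave $D$, in any dimension, and every minimizer $f$ of $R_{1/2}$.

**Thresholding.** The exponent $\theta_{\rm thr}$ is the supremum of those $\theta\in(0,1]$ for which there are $C$ and $p_0>0$ such that
$$\inf_{t\in\mathbb R}\mathrm{er}[\mathrm{sign}(f-t)]\le C\,\mathrm{opt}^\theta$$
for every such $D$ with $p<p_0$ and every minimizer $f$ of $R_p$. We call the left side the *tuned error* of $f$.

An empty supremum is $0$. The second definition is generous: it grants the best threshold, and asks for a guarantee only when positives are sufficiently rare.

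## 3. Unfolding Lemma

Let $U,V$ be real random variables with log-concave densities on bounded intervals. They will be the scores of the negative and positive classes. We call them *matched at $m$* if $\mathbf Eu(U)>0$, $\mathbf Ev(V)>0$, and
$$\mathbf E[u(U)(U-m)]=0=\mathbf E[v(V)(V-m)].\tag{1}$$
We also say that $m$ is the *$u$-mean* of $U$ and the *$v$-mean* of $V$. A *bend* is an interior point of the support of $U$ near which $\ell_-$ is not affine, or an interior point of the support of $V$ near which $\ell_+$ is not affine.

**Lemma 1 (Unfolding Lemma).** *Let $U,V$ be matched at $m$, and let $\varepsilon>\frac12\min\{\mathbf P(U\ge m),\mathbf P(V\le m)\}$. There is a class-wise log-concave $D$ with bounded support in $\mathbb R^2$ such that:*

1. *$p/(1-p)=\mathbf Eu(U)/\mathbf Ev(V)$ and $\mathrm{opt}\le\varepsilon$.*
2. *The score $f^*(x)=x_1$ minimizes $R_p$. It has the law of $U$ under $P_-$ and of $V$ under $P_+$.*
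3. *If there is a bend, every minimizer is a nondecreasing function of $x_1$. If there are two distinct bends, $f^*$ is the only minimizer.*

*Proof.* Let $\xi$ be uniform on $[-1,1]$ and independent of $U,V$, and let $\eta>0$ be small. If $\mathbf P(U\ge m)\le\mathbf P(V\le m)$, take
$$P_-=\mathrm{law}(U,\;U-m+\eta\xi),\qquad P_+=\mathrm{law}(V,\;\eta\xi).$$
Both are invertible affine images of products of log-concave densities. The classifier $\mathrm{sign}(x_2+\eta)$ has $\mathrm{FNR}=0$ and $\mathrm{FPR}\le\mathbf P(U>m-2\eta)$. Hence $\mathrm{opt}\le\varepsilon$ for small $\eta$. In the other case, take the laws of $(U,\eta\xi)$ and $(V,V-m+\eta\xi)$, and use $\mathrm{sign}(x_2-\eta)$.

Define $p$ by part 1. For any affine $g$, convexity gives
$$R_p(f^*+g)-R_p(f^*)\ge(1-p)\,\mathbf E_-[u(x_1)g]-p\,\mathbf E_+[v(x_1)g].$$
The right side vanishes for $g=1$ by the choice of $p$, and for $g=x_1-m$ and $g=x_2$ by (1). This proves part 2.

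If $f^*+g$ is also a minimizer, then each $\ell_\pm$ is affine between $x_1$ and $x_1+g(x)$ for $P_\pm$-almost every $x$. Let $t$ be a bend. If $g$ did not vanish on the line $x_1=t$, then $t$ would lie strictly between these two numbers on an open subset of the relevant support, which is impossible. So $g=\lambda(x_1-t)$, and the same argument gives $\lambda\ge-1$. A second bend forces $\lambda=0$. □

Thus opt is governed by the *smaller* of the two tails at $m$, whereas a threshold on the learned score must control both classes at once.

**Ties and samples.** All our examples for thresholding have a bend, and our example for balancing in Section 5 has two. So none relies on unfavorable tie-breaking. For a differentiable loss, one bend implies infinitely many, and the minimizer is unique.

When it is unique, the lower bounds pass to the empirical algorithms. With vanishing regularization, the empirical objectives are convex and almost surely converge pointwise, hence locally uniformly (Rockafellar, 1970, Theorem 10.8). Their minimizers therefore converge to $f^*$. Since $U$ and $V$ have densities, the error rates converge uniformly over thresholds.

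**Example.** For the hinge loss and small $\sigma>0$, let $U$ be uniform on $[-1-\sigma,-1+\sigma^2]$, let $m=-1+\sigma^2/2$, and let $V$ be uniform on $[2m-1,1+\sigma]$. These are matched at $m$, with bends at $\pm1$. Lemma 1 gives $p\sim\sigma$ and $\mathrm{opt}\le\sigma/4$. Yet every threshold on the unique SVM solution has $\mathrm{FPR}=1$ or $\mathrm{FNR}\ge\frac12-O(\sigma)$.

## 4. Hard Distributions for Thresholding

The behavior in this example is shared by most familiar losses.

**Theorem 2 (Constant tuned error).** *Suppose that $\ell_-$ has a minimizer or that $\ell_+$ is Lipschitz. There is $\kappa>0$ such that, for every $\delta\in(0,1)$, some class-wise log-concave $D$ on $\mathbb R^2$ has $p\le\delta$ and $\mathrm{opt}\le\delta$, while every minimizer of $R_p$ has tuned error at least $\kappa-\delta$. In particular, $\theta_{\rm thr}=0$.*

*One may take $\kappa=\frac14$ unless $\ell_+$ has a kink at the largest minimizer of $\ell_-$.*

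For the logistic, hinge, squared hinge, and square losses, thresholding can therefore be held to an AM of about $3/4$ on almost separable classes. The proof uses the following lemma.

**Lemma 3.** *Let $k>0$ and $L\ge3$, and let $u>0$ on $[b-L/k,\infty)$. Suppose that*
$$u(b')e^{-kb'}\ge e^{2L}u(b)e^{-kb}\quad\text{for some }b'\ge b.\tag{2}$$
*For each $m\in(b-L/k,b]$ there is $M>m$ such that the variable $U$ with density proportional to $e^{-kt}$ on $[b-L/k,M]$ has $u$-mean $m$. Moreover, $\mathbf Eu(U)\le(1+L)\,u(b+1/k)$.*

*Proof.* The integral $\int_{b-L/k}^M(t-m)u(t)e^{-kt}\,dt$ is continuous in $M$. At $M=m$ it is negative, with absolute value at most $Le^Lu(b)e^{-kb}/k^2$. Beyond $m$ the integrand is positive, and the interval $[b',b'+1/k]$ contributes at least $(1-2/e)\,u(b')e^{-kb'}/k^2$. Since $(1-2/e)e^L>L$, condition (2) shows that the integral vanishes for some $M>m$. For this $M$,
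$$\mathbf Eu(U)\le u(m+1/k)+k\,\mathbf E[u(U)(U-m)_+]=u(m+1/k)+k\,\mathbf E[u(U)(m-U)_+].$$
The last term is at most $L\,u(b)$. □

Note that $\mathbf EU\le b-(L-1)/k$. Whenever $m$ exceeds this value, $u$ is nonconstant inside the support of $U$, so there is a bend.

*Proof of Theorem 2.* Suppose that $h>0$, $m+h\le0$, and $v(m-h)\le Kv(m+h)$. Since $v$ is nonincreasing, there is $h'\in(0,h]$ such that $V$, uniform on $[m-h',m+h]$, has $v$-mean $m$. Comparing the moments on the two sides of $m$ gives $Kh'^2\ge h^2$. Hence
$$\mathbf P(V\le m-\delta h)\ge\frac1{1+\sqrt K}-\delta,\qquad \mathbf Ev(V)\ge v(0).$$
We will find $U$ with a bend and with $u$-mean $m$ such that
$$U\ge m-\delta h,\qquad \mathbf P(U\ge m)\le\delta,\qquad 0<\mathbf Eu(U)\le\delta\,v(0).\tag{3}$$
Lemma 1 then gives $p\le\delta$ and $\mathrm{opt}\le\delta$. A threshold below $m-\delta h$ has $\mathrm{FPR}=1$, so the tuned error is at least $1/(2+2\sqrt K)-\delta/2$.

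*Case 1: $\ell_-$ has a minimizer.* Let $t_0<0$ be the largest one. If $h$ is small and $|m-t_0|<h$, we may take $K$ arbitrarily close to $v(t_0)/v(t_0+)$. This ratio is $1$ unless $\ell_+$ has a kink at $t_0$.

If $u=0$ just to the left of $t_0$, let $U$ be uniform on $[t_0-\sigma,t_0+\sigma^2]$. Its $u$-mean $m$ lies in $(t_0,t_0+\sigma^2)$, and (3) holds for small $\sigma$.

Otherwise $u<0$ on $(-\infty,t_0)$. Fix $m=t_0+\delta h/2$. For each $M\in(t_0,m)$ there is a unique $s<t_0$ with $\int_s^M(m-t)u(t)\,dt=0$, and $s\uparrow t_0$ as $M\downarrow t_0$. Let $U$ be uniform on $[s,M]$. Then
$$(m-t_0)\,\mathbf Eu(U)=\mathbf E[u(U)(U-t_0)],$$
which is positive and tends to zero. So (3) holds for $M$ close to $t_0$. In both constructions, $t_0$ is a bend.

*Case 2: $u>0$ and $v$ is bounded.* Let $m\to-\infty$ and $h=|m|/2$, so that we may take $K\to1$. Fix $L\ge\max\{3,\ln(1/\delta)\}$, and put $k=L/(\delta h)$. Since $k|m|$ is constant and $u(m)\to0$, condition (2) eventually holds with $b=m$ and $b'=0$. The variable $U$ of Lemma 3 has $\mathbf P(U\ge m)\le e^{-L}$ and $\mathbf Eu(U)\le(1+L)u(m/2)\to0$, which gives (3). □

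For the remaining losses, we give both classes exponential tails.

**Lemma 4.** *Suppose that $u>0$ everywhere. Let $k,r>0$ and $\rho>1$. There is a constant $C$, depending only on $\rho$ and $r/k$, such that the following hold for every $L\ge C$.*

**(a)** *Suppose that $b\le0$, that (2) holds, and that*
$$v(t)\le2v(b)e^{r(b-t)/\rho}\quad\text{for }t\in[b-L/k,\,b].\tag{4}$$
*Then some class-wise log-concave $D$ on $\mathbb R^2$ has $p\le(1+L)u(b+1/k)/v(0)$ and $\mathrm{opt}\le Ce^{-L}$, while every minimizer of $R_p$ has tuned error at least $\frac14e^{-Lr/(k+r)}$.*

**(b)** *Suppose that $b+L/r\le0$ and that*
$$v(b')e^{rb'}\ge e^{2L}v(b)e^{rb}\quad\text{for some }b'\le b,\tag{5}$$
$$u(t)\le2u(b)e^{k(t-b)/\rho}\quad\text{for }t\in[b,\,b+L/r].\tag{6}$$
*Then the same conclusion holds with $p\le u(b+L/r)/v(0)$ and tuned error at least $\frac14e^{-Lk/(k+r)}$.*

*Proof.* (a) Let $V$ have density proportional to $e^{rt}$ on $[b-L/k,b]$, and let $m$ be its $v$-mean. If $rL/k\ge1$, then (4) and the monotonicity of $v$ give
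$$b-m=\frac{\int_0^{L/k}s\,v(b-s)e^{-rs}\,ds}{\int_0^{L/k}v(b-s)e^{-rs}\,ds}\le\frac{4}{r(1-1/\rho)^2}=:\frac{C_0}{k}.$$
Take $U$ from Lemma 3. Then $U,V$ are matched at $m$, and $\mathbf P(U\ge m)\le e^{C_0-L}$. For $L>C_0+1$ there is a bend.

Let $t^*=b-L/(k+r)$, which is below $m$ for large $L$. Direct integration gives
$$\mathbf P(U>t^*)\ge e^{-Lr/(k+r)}-e^{C_0-L},\qquad \mathbf P(V\le t^*)\ge e^{-Lr/(k+r)}-e^{-Lr/k}.$$
For large $L$, both are at least $\frac12e^{-Lr/(k+r)}$. A threshold below $t^*$ has FPR at least the first probability, and any other threshold has FNR at least the second. Now apply Lemma 1, using $\mathbf Ev(V)\ge v(0)$.

(b) Reflect the score axis and exchange the classes in the construction of (a). That construction uses only the monotonicity of the slopes and their positivity on the supports. Here both supports lie in $(-\infty,b+L/r]$, where $u$ and $v$ are positive. This inclusion also gives the bound on $p$. □

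## 5. The Trade-off Between Thresholding and Balancing

We now prove the main result.

**Theorem 5 (Trade-off).** *For every loss satisfying Assumption L,*
$$\theta_{\rm thr}+\theta_{\rm bal}\le1\qquad\text{and}\qquad\theta_{\rm thr}\le\tfrac12.$$
*Both bounds already hold for distributions in the plane.*

The idea is as follows. A guarantee for thresholding rules out the distributions of Lemma 4(a). This forces $v$ to grow quickly wherever $u$ decays quickly. That growth in turn produces hard distributions with the complementary exponent.

*Proof.* Assume that $\theta_{\rm thr}>0$, since otherwise there is nothing to prove. By Theorem 2, $\ell_-$ has no minimizer, so $u>0$, $u(-\infty)=0$, and $v\ge0$. Fix $\gamma\in(0,\theta_{\rm thr})$. It suffices to show that
$$\max\{\theta_{\rm thr},\theta_{\rm bal}\}\le1-\gamma.$$

Put $q=\gamma/(1-\gamma)$, and take any $\rho>1$ with $\rho q/(1+\rho q)<\theta_{\rm thr}$. Choose an exponent strictly between these two numbers, together with its constants $C,p_0$ from Section 2.3. Fix $L$ so large that the error in Lemma 4(a), with $r=\rho qk$, violates this guarantee. Then fix $T<0$ with $(1+L)u(T)/v(0)<p_0$. We obtain:

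> $(*)$ There are no $k>0$ and $b\le T-1/k$ satisfying both (2) and (4) with $r=\rho qk$.

This remains true if $T$ is decreased.

**Step 1: decay of $u$ forces growth of $v$.** Call an interval $I\subseteq(-\infty,T-1/k]$ *$k$-steep* if
$$u(t)\le e^{-2L}u(0)\,e^{kt}\quad\text{for all }t\in I.\tag{7}$$
We claim that on such an interval,
$$v(s)\ge e^{-qL}e^{qk(t-s)}\,v(t)\quad\text{for all }s\le t\text{ in }I.\tag{8}$$
Let $z$ maximize $v(z)e^{qkz}$ over $[s,t]$. By (7), condition (2) holds at $z$ with $b'=0$. If $z\ge s+L/k$, then (4) also holds at $z$, contradicting $(*)$. So $z<s+L/k$, and
$$v(t)e^{qkt}\le v(z)e^{qkz}\le e^{qL}v(s)e^{qks},$$
which is (8).

**Step 2: the rate $a=\liminf_{t\to-\infty}t^{-1}\ln u(t)$ is finite.** Suppose that $a=\infty$. Then for every $k$ some half-line is $k$-steep. By (8), $v(s)e^{rs}\to\infty$ as $s\to-\infty$, for every $r$. Thus (5) holds for all values of its parameters.

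Fix any ratio $k/r$, any large value in place of $L$, and any very negative $b$. By right-continuity of $u$, condition (6) holds once $r$ is large enough. Lemma 4(b) then gives examples with arbitrarily small $p$, and shows that $\theta_{\rm thr}\le k/(k+r)$. The ratio was arbitrary, so $\theta_{\rm thr}=0$, a contradiction.

**Step 3: choice of scales.** We construct a sequence of pairs $(k,b)$, with $k$ bounded and $k|b|\to\infty$, such that $[b,T-1/k]$ is $k$-steep and, for a fixed constant $K$,
$$u(t)\le Ku(b)e^{\rho k(t-b)}\quad\text{for }t\in[b,1],\tag{9}$$
$$\liminf\; k\,v(-1/k)^\theta>0\quad\text{for every }\theta>0.\tag{10}$$

Suppose first that $a>0$. Fix $k\in(a/\rho,a)$, and decrease $T$ so that (7) holds for all $t\le T$. Since $\rho k>a$, the function $u(t)e^{-\rho kt}$ is unbounded as $t\to-\infty$. Its maximizers $b$ over $[-n,1]$ therefore tend to $-\infty$, and they satisfy (9) with $K=1$. Condition (10) holds because $k$ is fixed.

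Suppose now that $a=0$. Decrease $T$ so that $u(T)\le e^{-2L-1}u(0)$. For $k<1/|T|$, let $b$ be the largest $t\le T$ with
$$u(t)e^{-kt}\ge e^{-2L}u(0).$$
It exists because $a=0$, and $b<T$. By maximality and right-continuity, (7) holds on $[b,T]$. Condition (9) holds with $K=e^{2L+1}u(1)/u(0)$, since $u(t)e^{-kt}\le e\,u(1)$ on $[T,1]$.

Moreover, $k|b|\to\infty$ as $k\to0$. Otherwise $u(b)$ would stay bounded away from zero along a subsequence. Then $b$ would be bounded and $kb\to0$, contradicting the choice of $T$.

Finally, fix $j\ge2$. For all small $k$, the interval $[-2j/k,-j/k]$ is $k$-steep, so (8) gives $v(-2j/k)\ge e^{q(j-L)}v(-j/k)$. As $j$ is arbitrary, $v(2t)/v(t)\to\infty$ as $t\to-\infty$. Hence $v(t)$ grows faster than every power of $|t|$, which proves (10).

In both cases, for each fixed $\Lambda$, the point $b+\Lambda/k$ tends to $-\infty$ and eventually lies below $T-1/k$. Implied constants below are uniform along the sequence.

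**Step 4: the bound for thresholding.** Let $L'$ be arbitrarily large, and choose $\Lambda$ with $q(1-1/\rho)\Lambda\ge2L'+qL$. Let $b_1$ maximize $u(t)e^{-\rho^2kt}$ over $[b+\Lambda/k,0]$. Comparing with the left endpoint and using (9), we get
$$e^{-\rho^2\Lambda}\le\frac{u(b_1)}{u(b)}\,e^{-\rho^2k(b_1-b)}\le Ke^{-(\rho^2-\rho)k(b_1-b)}.$$
So $k(b_1-b)$ is bounded along the sequence.

We apply Lemma 4(b) at $b_1$, with $L'$ in place of $L$ and with rates $\rho^3k$ and $r=qk/\rho$. Condition (6) holds by the choice of $b_1$. Condition (5) holds with $b'=b$, because (8) gives
$$\frac{v(b)e^{rb}}{v(b_1)e^{rb_1}}\ge e^{-qL}e^{(qk-r)(b_1-b)}\ge e^{2L'}.$$
Since $b_1+L'/r\to-\infty$, the resulting $p$ tends to zero. Therefore
$$\theta_{\rm thr}\le\frac{\rho^4}{\rho^4+q}.\tag{11}$$

**Step 5: the bound for balancing.** Let $U$ have density proportional to $e^{-\rho^2kt}$ on $[b,1]$. Write $\beta=\mathbf Eu(U)$, and let $m$ be the $u$-mean of $U$. By monotonicity and (9),
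$$u(b)\le\beta=O(u(b)),\qquad \mathbf E[u(U)(U-b)]=O(u(b)/k).$$
Thus $m-b=O(1/k)$, and $\beta=O(e^{-k|b|})$ by (7). Also,
$$\mathbf P(U>0)\ge e^{-\rho^2k|b|}\big(1-e^{-\rho^2k}\big)=\Omega\big(k\,e^{-\rho^2k|b|}\big).\tag{12}$$

We next find $V$ with $v$-mean $m$ and $\mathbf Ev(V)=\beta$. For each $s>m$ there is a unique $M<m$, continuous in $s$, with
$$\int_M^m(m-t)v(t)\,dt=\int_m^s(t-m)v(t)\,dt.$$
Let $V$ be uniform on $[M,s]$. For $s$ close to $m$, we have $\mathbf Ev(V)\ge v(0)>\beta$. On the other hand, splitting the integral of $v$ at $m-1$ gives
$$\mathbf Ev(V)\le\frac1{s-m}\left(\int_{m-1}^\infty v(t)\,dt+\int_m^s(t-m)v(t)\,dt\right).$$
The function $v\ge0$ is integrable at $+\infty$, because $\ell_+\ge0$. So the right side tends to zero as $s\to\infty$, by dominated convergence. Some $s$ therefore gives $\mathbf Ev(V)=\beta$.

Lemma 1 now yields a distribution on which $x_1$ minimizes $R_{1/2}$. Far along the sequence, $u$ takes at least three values on $(b,1)$, so the minimizer is unique. The prior may be changed freely, since neither $R_{1/2}$ nor AM depends on it. By Markov's inequality, and by (8) applied to $m$ and $T-1/k$, we may arrange that
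$$\mathrm{opt}\le\mathbf P(V\le m)\le\frac{\beta}{v(m)}=O\!\left(\frac{e^{-(1+q)k|b|}}{v(-1/k)}\right).$$
Together with (10) and (12), this gives $\mathrm{er}[\mathrm{sign}(x_1)]/\mathrm{opt}^\theta\to\infty$ whenever $\theta(1+q)>\rho^2$. Therefore
$$\theta_{\rm bal}\le\frac{\rho^2}{1+q}.\tag{13}$$

Letting $\rho\downarrow1$ in (11) and (13) bounds both exponents by $1/(1+q)=1-\gamma$. □

The sum can be strictly below one. For the square loss, let $P_-$ be uniform on $[-1,0]$ and $P_+$ uniform on $[0,3]$. Then $\mathrm{opt}=0$, but balanced least squares cuts at the midpoint $1/2$ of the class means and has error $1/12$. Hence $\theta_{\rm bal}=0$, and $\theta_{\rm thr}=0$ by Theorem 2.

## 6. Exact Exponents

Call a margin loss *regular* if $\phi(t)\to0$ as $t\to\infty$ and its slope $u$ is log-concave. Define
$$a=\lim_{t\to-\infty}\frac{\ln u(t)}t\in(0,\infty],\qquad c=\lim_{t\to+\infty}\frac{\ln u(t)}t\in[0,\infty).$$
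Here $a$ is the rate at which correctly classified points lose influence, and $c$ is the rate at which misclassified points gain it. All slopes of $\ln u$ lie in $[c,a]$.

Every loss in Table 1 except the square loss is regular. The pair $(a,c)$ is $(1,0)$ for the logistic loss, $(\infty,0)$ for both hinge losses, $(1,1)$ for the exponential loss, and $(1-\gamma,\gamma)$ for the intermediate family.

**Theorem 6 (Exact exponents).** *For every regular loss,*
$$\theta_{\rm bal}=\frac a{a+c},\qquad\theta_{\rm thr}=\frac c{a+c},$$
*read as $1$ and $0$ when $a=\infty$.*

*If $0<c\le a<\infty$, no tuning of the threshold is needed. Let $t_p$ solve $(1-p)u(t_p)=p\,u(-t_p)$. For every class-wise log-concave $D$ with $\mathrm{opt}<1/(2e)$, and every minimizer $f$ of $R_p$,*
$$\mathrm{er}[\mathrm{sign}(f-t_p)]\le\frac ac\left(2e\,\mathrm{opt}\,\ln\frac1{2\,\mathrm{opt}}\right)^{c/(a+c)}.\tag{14}$$

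The right side is read as $0$ when $\mathrm{opt}=0$. The class probability associated with a score $t$ is $u(t)/(u(t)+u(-t))$. So $\mathrm{sign}(f-t_p)$ is the population version of the plug-in rule of Menon et al. (2013), and (14) holds for it uniformly in the prior and the dimension. The proof needs one consequence of log-concavity.

**Lemma 7.** *Let $D$ be class-wise log-concave, let $2\,\mathrm{opt}<\alpha<1/e$, and put $\mu=e\alpha\ln(1/\alpha)<1$. There are an affine $g$ and $s_+,s_->0$ with*
$$\mathbf E_-e^{s_-g}\le\mu,\qquad\mathbf E_+e^{-s_+g}\le\mu.$$
*If $s_\pm$ is replaced by a smaller positive number, the corresponding expectation is at most $1$.*

*Proof.* Choose an affine $g$ such that $\mathrm{sign}(g)$ has $\mathrm{FNR}+\mathrm{FPR}<\alpha$. It is not constant. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $S(t)=P_-(g>t)$ is log-concave, and it is continuous. It equals $\alpha$ at some $t\le0$. A supporting line of $\ln S$ at that point gives $S(t)\le\alpha e^{-ht}$ for all $t$, for some $h>0$. For $0<s<h$,
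$$\mathbf E_-e^{sg}\le\int_{\mathbb R}se^{st}\min\{1,\alpha e^{-ht}\}\,dt=\frac{h}{h-s}\,\alpha^{s/h}.$$
Take $s_-=(1-1/\ln(1/\alpha))h$. The positive class is symmetric. The last claim is Jensen's inequality. □

*Proof of Theorem 6.* The two claimed exponents sum to one. By Theorem 5, it suffices to prove that each is a lower bound. We may assume that $\mathrm{opt}<1/(2e)$, and we use the notation of Lemma 7.

*Balancing.* Choose $c<c'<a'<a$, or $c'=a'=a$ if $c=a$. By the definitions of $a$ and $c$, there is a constant $C$ with
$$\ell_-(t)=\int_{-\infty}^tu\le Ce^{kt}\quad\text{for all }t\in\mathbb R\text{ and }k\in[c',a'].$$
By the symmetry between the classes, assume that $s_+\le s_-$. Put
$$w=\frac{s_+}{c'},\qquad k=\min\Big\{a',\frac{s_-}w\Big\}\in[c',a'],\qquad b=\frac{\ln(1/\mu)}{a'+c'}.$$
The score $wg-b$ satisfies
$$\mathbf E_+\ell_+(wg-b)\le Ce^{c'b}\mu,$$
$$\mathbf E_-\ell_-(wg-b)\le Ce^{-kb}\,\mathbf E_-e^{kwg}\le C\max\{e^{-a'b},\mu\}.$$
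Both are at most $C\mu^{a'/(a'+c')}$. Every $f$ satisfies $\mathrm{er}[\mathrm{sign}(f)]\le R_{1/2}(f)/\phi(0)$. So a minimizer has error $O(\mu^{a'/(a'+c')})$. Letting $\alpha\downarrow2\,\mathrm{opt}$, and then $a'\to a$ and $c'\to c$, gives $\theta_{\rm bal}\ge a/(a+c)$.

*Thresholding.* There is nothing to prove if $c=0$ or $a=\infty$. Otherwise $u$ increases continuously from $0$ to $\infty$, so $t_p$ exists. Put $N=(1-p)u(t_p)=p\,u(-t_p)$. Since the slopes of $\ln u$ are at most $a$, we have $\ell_-(t)\ge u(t)/a$. Hence every $f$ satisfies
$$R_p(f)\ge\frac{2N}a\,\mathrm{er}[\mathrm{sign}(f-t_p)].\tag{15}$$

Let $k,r\in[c,a]$ be the slopes of supporting lines of $\ln u$ at $t_p$ and $-t_p$. Integrating the resulting bounds on $u$ gives, for all $z$,
$$(1-p)\,\ell_-(t_p+z)\le\frac Nc\,e^{kz},\qquad p\,\ell_+(t_p+z)\le\frac Nc\,e^{-rz}.$$
Let $w=\min\{s_-/k,\,s_+/r\}$, $X=\mathbf E_-e^{kwg}$, and $Y=\mathbf E_+e^{-rwg}$. Both $X$ and $Y$ are at most $1$, and one of them is at most $\mu$. Choose $b$ with $e^{kb}X=e^{-rb}Y$. Then
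$$R_p(t_p+wg+b)\le\frac{2N}c\,X^{r/(k+r)}Y^{k/(k+r)}\le\frac{2N}c\,\mu^{c/(a+c)}.$$
Combining this with (15) and letting $\alpha\downarrow2\,\mathrm{opt}$ proves (14), and hence $\theta_{\rm thr}\ge c/(a+c)$. □

Both arguments bound the error by a multiple of the surrogate risk. They therefore apply in the limit to any sequence of affine scores whose risk tends to the infimum, whether or not a minimizer exists.

Among regular losses, $\theta_{\rm thr}=\frac12$ only when $a=c$, that is, only for the exponential loss up to scaling. It is well known that class weights merely shift the intercept for this loss, so that the two methods coincide. For every other regular loss, balancing has the strictly better exponent. The logistic loss and all the intermediate losses in Table 1 have the same logit link, and hence the same optimal score in an unrestricted model. The trade-off is therefore invisible to an analysis of consistency.

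## 7. Conclusion

We have compared thresholding and balancing for linear scores and log-concave classes. No fixed convex margin or monotone loss allows thresholding to guarantee better than the square root of the optimal error. Along the optimal frontier, whatever exponent a loss gains for thresholding it gives up for balancing. Within convex risk minimization, passing the square root thus requires a training loss that depends on the class prior.

These are worst-case statements about the large-sample limit. They determine exponents, and leave subpolynomial factors open. Natural next steps are to characterize all losses for which the exponents sum to one, and to find the corresponding trade-off for Gaussian classes with unequal covariances.

## References

Bach, F.R., Heckerman, D., and Horvitz, E. Considering cost asymmetry in learning classifiers. *Journal of Machine Learning Research*, 7:1713–1741, 2006.

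Bartlett, P.L., Jordan, M.I., and McAuliffe, J.D. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156, 2006.

Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

Dmochowski, J.P., Sajda, P., and Parra, L.C. Maximum likelihood in cost-sensitive learning: Model specification, approximations, and upper bounds. *Journal of Machine Learning Research*, 11:3313–3332, 2010.

Finocchiaro, J., Shah, S., and Tambe, M. Contrasting cost-agnostic and cost-sensitive losses under limited model capacity via $\mathcal H$-consistency. arXiv:2502.19522, 2025.

Frei, S., Cao, Y., and Gu, Q. Agnostic learning of halfspaces with gradient descent via soft margins. In *ICML*, 2021.

Glasserman, P. and Li, M. Linear classifiers under infinite imbalance. arXiv:2106.05797, 2021.

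Ji, Z., Ahn, K., Awasthi, P., Kale, S., and Karp, S. Agnostic learnability of halfspaces via logistic loss. In *ICML*, 2022.

Ma, Z., Lyu, P., and Zhang, A.R. When does synthetic data augmentation improve score-based imbalanced classification? arXiv:2606.26053, 2026.

Menon, A.K., Narasimhan, H., Agarwal, S., and Chawla, S. On the statistical consistency of algorithms for binary classification under class imbalance. In *ICML*, 2013.

Menon, A.K., Jayasumana, S., Rawat, A.S., Jain, H., Veit, A., and Kumar, S. Long-tail learning via logit adjustment. In *ICLR*, 2021.

Owen, A.B. Infinitely imbalanced logistic regression. *Journal of Machine Learning Research*, 8:761–773, 2007.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

Rockafellar, R.T. *Convex Analysis*. Princeton University Press, 1970.
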